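\documentclass[twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Short proofs of non-asymptotic bounds for gradient descent with biased noisy oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhavsar and Prashanth bounded the error of stochastic gradient algorithms driven by a biased noisy oracle in three settings: a random iterate for a non-convex objective, a random iterate for a convex objective, and the last iterate for a convex objective. We treat each setting by summing one one-step inequality, for both of their oracles at once. In the non-convex case, we take the bias out of the step before using smoothness, which removes the mixed terms and the explicit dependence on the dimension. For the last iterate, we track the Moreau envelope, a potential recently used for smooth problems with unbiased gradients. A single test point gives an inequality that needs no smoothness and contains a negative square that absorbs the bias. Suffix averages, comparisons between phases and bounds on the trajectory all become unnecessary. The original convex proofs use a bound on the trajectory that their statements do not assume. With that bound, we recover the statements with smaller constants. Without it, we show that the bias term must be changed, and we prove the same rates.
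\end{abstract}

\begin{IEEEkeywords}
Biased gradient oracle, stochastic gradient descent, last iterate, Moreau envelope, non-asymptotic bounds.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

We study gradient descent with gradient estimates that are both noisy and biased. Such estimates arise when a gradient is approximated by finite differences of function values, and these values are themselves estimated from a batch of samples. Bhavsar and Prashanth \cite{BP} modeled this situation by two oracles, (O1) and (O2). For a run of $N$ iterations, they obtained the rate $N^{-1/3}$ under (O1) and $N^{-1/2}$ under (O2).

Their main results form three pairs, with one theorem per oracle in each pair.\footnote{Theorem numbers and all comments on \cite{BP} refer to its arXiv text.} Theorems 1--2 concern the randomized stochastic gradient (RSG) algorithm on a non-convex objective, and Theorems 3--4 concern RSG on a convex one. Theorems 5--6, which have the longest proofs, concern the last iterate of stochastic gradient descent (SGD). We give short proofs for all three pairs, with the same algorithms and parameters. Table~\ref{tab:summary} compares the bounds.

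\begin{table*}
\centering
\caption{Coefficient of $N^{-\alpha}$ in each bound, in the notation of Sections \ref{sec:oracles}--\ref{sec:sco}. Here $H=(BN^\alpha+\sqrt d K)^2/N$, and $(a,a')$ is $(18,67)$ under (O1) and $(10,39)$ under (O2).}
\label{tab:summary}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Setting} & \textbf{Reference} & \textbf{Coefficient}\\ \hline
RSG, non-convex & \cite[Theorems 1(i), 2]{BP} & $2D_f/\gamma_0+L\gamma_0V+4BK+L\gamma_0dK^2/N$\\
 & Theorem \ref{thm:nc} & $2D_f/\gamma_0+L\gamma_0V+2BK$\\ \hline
RSG, convex & \cite[Theorems 3, 4]{BP}; the proofs use (A3) & $D^2/\gamma_0+\gamma_0V+4\sqrt dDK+\gamma_0dK^2/N$\\
 & Theorem \ref{thm:rsg}, with (A3) & $D^2/\gamma_0+\gamma_0V+\sqrt dDK+\gamma_0dK^2/N$\\
 & Theorem \ref{thm:rsg}, without (A3) & $D^2/\gamma_0+\gamma_0V+\gamma_0dK^2$\\ \hline
SGD, convex & \cite[Theorems 5, 6]{BP}; the proofs use (A3) & $4D^2/\gamma_0+a\gamma_0V+10\gamma_0H+a'\sqrt dDK+\gamma_0B^2N^{2\alpha-1}$\\
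 & Theorem \ref{thm:sgd}, with (A3) & $3D^2/(2\gamma_0)+9\gamma_0V+6\gamma_0H+29\sqrt dDK$\\
 & Theorem \ref{thm:sgd}, without (A3) & $3D^2/(2\gamma_0)+9\gamma_0V+6\gamma_0H+\gamma_0dK^2/2$\\ \hline
\end{tabular}
\end{table*}

For a non-convex objective, we view a biased step as an unbiased step followed by a small shift. The textbook descent inequality handles the step, and the bound on the gradient handles the shift. The bias never enters a square, so there are no mixed terms to track. This proves Theorems 1(i) and 2 of \cite{BP} in a stronger form. It also proves Theorem 1(ii), once the terms lost between its proof and its statement are restored (Remark~\ref{rem:ii}).

For a convex objective, the larger simplification is in the last-iterate bound. The proof in \cite{BP} selects the best iterate of each phase, compares consecutive selections, treats the first phase by a separate averaging argument, and sums the losses for each oracle. We replace these steps by Lemma~\ref{lem:step}, whose proof is one use of convexity and the expansion of one square.

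The convex statements need a qualification. Their proofs in \cite{BP} bound the expected distance from every iterate to the minimizer by the initial distance. We call this hypothesis (A3). It does not follow from the stated assumptions, and without it the four printed bounds are false (Proposition~\ref{prop:counter}). We prove them under (A3), with smaller constants. The same one-step inequalities give the same rates without (A3), with a different bias term.

\textit{Related work.}
Biased noisy gradient oracles were formalized in \cite{Hu}. The RSG algorithm and its analysis by descent and telescoping are due to Ghadimi and Lan \cite{GL}. The shortest treatment of bias in the non-convex case that we know is by Ajalloeian and Stich \cite{AS}. It is about as short as ours, but gives a different bias term, which does not imply the bounds of \cite{BP} (Remark~\ref{rem:AS}). For convex problems on an unbounded domain, Schmidt, Le Roux and Bach \cite{SLB} handle gradient errors by first bounding the trajectory and then the function values. Accumulated squared errors like ours already appear there. Adversarial errors in subgradient methods are studied in \cite{GV}.

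The stepsizes and the phase argument used for SGD in \cite{BP} come from Jain, Nagaraj and Netrapalli \cite{JNN}. For unbiased gradients, three shorter routes to the last iterate are known. The first is suffix averaging \cite{SZ,Orabona}, with compact recent versions in \cite[Theorem 5]{KS} and \cite[Appendix B.2]{BCCP}. It sums an inequality along every suffix of the run and then sums over the suffixes. A bias $b_j$ leaves terms $\ip{b_j}{x_j-x_k}$ in this double sum, and these need a further estimate. The second route, due to Zamani and Glineur \cite{ZG} and extended to stochastic gradients in \cite{LZ}, builds a sequence of weights and a sequence of comparison points that move toward the iterates. It leads to linearly decaying stepsizes, as does \cite{DCMM}.

The third route is the closest to ours. Condat and Richt\'arik \cite{CR}, following an observation of Grimmer and Shen \cite{GS}, take as a potential the Moreau envelope with a parameter proportional to the sum of the remaining stepsizes. An envelope with a fixed parameter served as a potential earlier in \cite{DD}. The bounds of \cite{CR,GS} are exact in their setting, but they require unbiased estimates and a Lipschitz gradient, and Theorems 5--6 of \cite{BP} assume neither. The one-step inequalities in \cite{CR} combine several interpolation inequalities through a sum-of-squares identity.

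Our potential is thus that of \cite{CR}, with roughly half the parameter, and our test point is one step of the construction in \cite{ZG}. What we add is that together they give the one-step inequality immediately, without smoothness, and that the square left over pays for the bias. Neither a double sum, nor an auxiliary sequence, nor an interpolation certificate is needed.

Section~\ref{sec:oracles} recalls the oracles and the algorithms. Sections~\ref{sec:snco} and~\ref{sec:sco} state the non-convex and convex results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} concludes.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm, and $\E_k$ is the expectation conditioned on the history before the $k$th oracle call.

\section{Biased gradient oracles}
\label{sec:oracles}

Let $f:\R^d\to\R$ be differentiable, with a minimizer $x^*$, and let $f^*=f(x^*)$. The initial point $x_1$ is deterministic, and $D_f=f(x_1)-f^*$. Let $D$ be any upper bound on $\|x_1-x^*\|$; in \cite{BP}, it equals this distance.

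\subsection{Oracle definitions}

An oracle receives a point $x$, a perturbation constant $\eta>0$ and a batch size $m>0$. Using fresh randomness, it returns a vector $g$ with
\[
\|\E g-\nabla f(x)\|_\infty\le\cE,\qquad \E\|g-\E g\|^2\le\sigma^2 .
\]
For positive constants $c_1,c_2,\tilde c_2,c_3$, the two oracles of \cite{BP} are
\begin{align*}
\textbf{(O1)}\quad &\cE=c_1\eta^2+\frac{c_3}{\eta\sqrt m}, &&\sigma^2=\frac{c_2}{\eta^2};\\
\textbf{(O2)}\quad &\cE=c_1\eta+\frac{c_3}{\eta\sqrt m}, &&\sigma^2=c_2\eta^2+\tilde c_2 .
\end{align*}
We set $\alpha=1/3$ under (O1) and $\alpha=1/2$ under (O2).

\subsection{Algorithms and parameters}

Both algorithms perform the update
\[
x_{k+1}=x_k-\gamma_kg_k,\qquad k=1,\dots,N,
\]
where $g_k$ is the oracle's answer to $(x_k,\eta_k,m_k)$. We write $\cE_k$ and $\sigma_k^2$ for the corresponding bounds, and put
\[
b_k=\E_kg_k-\nabla f(x_k),\qquad \delta_k=\sqrt d\,\cE_k .
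\]
Thus $\|b_k\|_\infty\le\cE_k$ and $\|b_k\|\le\delta_k$. Fix $\gamma_0,\eta_0,m_0>0$.

\textbf{RSG-BGO} uses the constant stepsize $\gamma=\min\{1/L,\gamma_0N^{\alpha-1}\}$, with $L$ as in (A1) below. It returns $x_R$, where $R$ is uniform on $\{1,\dots,N\}$ and independent of the oracle. For this algorithm, we set $w_k=1$.

\textbf{SGD-BGO} returns $x_N$. Let $l=\lceil\log_2N\rceil$, let $N_i=N-\lceil N2^{-i}\rceil$ for $0\le i\le l$, and let $N_{l+1}=N$. In phase $i$, that is, for $N_i<k\le N_{i+1}$, it uses
\[
w_k=2^{-i},\qquad \gamma_k=\gamma_0N^{\alpha-1}w_k .
\]

\begin{table*}
\centering
\caption{The perturbation constants and batch sizes of \cite{BP}, and the resulting constants $K$ and $V$.}
\label{tab:par}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
\textbf{Algorithm} & \textbf{Oracle} & $\eta_k$ & $m_k$ & $K$ & $V$\\ \hline
RSG-BGO & (O1) & $\eta_0N^{-1/6}$ & $m_0N$ & $c_1\eta_0^2+c_3/(\eta_0\sqrt{m_0})$ & $c_2/\eta_0^2$\\
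RSG-BGO & (O2) & $\eta_0N^{-1/2}$ & $m_0N^2$ & $c_1\eta_0+c_3/(\eta_0\sqrt{m_0})$ & $c_2\eta_0^2/N+\tilde c_2$\\ \hline
SGD-BGO & (O1) & $\eta_0w_k^{1/4}N^{-1/6}$ & $N/w_k$ & $c_1\eta_0^2+c_3/\eta_0$ & $c_2/\eta_0^2$\\
SGD-BGO & (O2) & $\eta_0w_k/N$ & $(N/w_k)^3$ & $c_1\eta_0/\sqrt N+c_3/\eta_0$ & $c_2\eta_0^2/N^2+\tilde c_2$\\ \hline
\end{tabular}
\end{table*}

Table~\ref{tab:par} lists $\eta_k$ and $m_k$, and defines $K$ and $V$. Since $w_k\le1$, substitution gives, in each of its four rows,
\begin{equation}
\cE_k\le KN^{-\alpha}w_k^{1/4},\qquad \sigma_k^2\le VN^{1-2\alpha}w_k^{-1/2}.
\label{eq:scale}
\end{equation}
This lets us treat the two oracles together.

\section{Stochastic Non-convex Optimization}
\label{sec:snco}

The assumptions are those of \cite{BP}.

\smallskip
\noindent\textbf{(A1)} $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\R^d$.

\smallskip
\noindent\textbf{(A2)} $\|\nabla f(x)\|_1\le B$ for all $x\in\R^d$.

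\begin{theorem}[\textbf{RSG-BGO, non-convex objective}]
\label{thm:nc}
Assume (A1) and (A2), and let $N\ge1$.

\noindent\textbf{(i)} Under either oracle,
\[
\E\|\nabla f(x_R)\|^2\le\frac{2LD_f}{N}+\frac{2D_f/\gamma_0+L\gamma_0V+2BK}{N^\alpha}.
\]
\textbf{(ii)} Under (O1) with the batch sizes $m_k=m_0k^\beta$, where $0<\beta<1$, the same bound holds with $K$ replaced by
\[
K_\beta=c_1\eta_0^2+\frac{c_3N^{(1-\beta)/2}}{\eta_0\sqrt{m_0}\,(1-\beta/2)} .
\]
\end{theorem}
\begin{proof}
See Section~\ref{pf:nc}.
\end{proof}

Part (i) implies Theorems 1(i) and 2 of \cite{BP} term by term. In particular, the iteration complexities are $O(\epsilon^{-3})$ under (O1) and $O(\epsilon^{-2})$ under (O2).

\begin{remark}
\label{rem:AS}
The argument of \cite{AS} does not need (A2), and charges $d\cE^2$ for the bias. The charge in \cite{BP} is $4B\cE+L\gamma d\cE^2$, which is smaller when $(1-L\gamma)d\cE>4B$. Ours is $2B\cE$, which is always below that of \cite{BP}.
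\end{remark}

\begin{remark}
\label{rem:ii}
The printed Theorem 1(ii) of \cite{BP} omits the terms $\mathcal Z_1/N^{1/3}$, in its notation, although they appear in the last display of its proof. Part (ii) implies the bound with these terms restored. They cannot all be dropped. Take $f(x)=\sqrt{1+x^2}$, $x_1=L=B=1$, $N=2$ and exact gradients, and let $\gamma_0,c_3\to0$. The left side tends to $1/2$, while the printed right side tends to $\sqrt2-1$.
\end{remark}

\section{Stochastic Convex Optimization}
\label{sec:sco}

Throughout this section, $f$ is convex. Each theorem has a first form that assumes nothing about the trajectory, and a second form under the hypothesis used in the proofs of \cite{BP}:

\smallskip
\noindent\textbf{(A3)} $\E\|x_k-x^*\|\le D$ for $k=1,\dots,N$.

\subsection{The random iterate (RSG-BGO)}

\begin{theorem}[\textbf{RSG-BGO, convex objective}]
\label{thm:rsg}
Assume (A1). Under either oracle, for every $N\ge1$,
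\[
\E f(x_R)-f^*\le\frac{LD^2}{N}+\frac{D^2/\gamma_0+\gamma_0V+\gamma_0dK^2}{N^\alpha}.
\]
Under (A3), the term $\gamma_0dK^2$ may be replaced by $\sqrt dDK+\gamma_0dK^2/N$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:rsg}.
\end{proof}

\subsection{The last iterate (SGD-BGO)}

\begin{theorem}[\textbf{SGD-BGO, convex objective}]
\label{thm:sgd}
Assume (A2), and let $H=(BN^\alpha+\sqrt dK)^2/N$. Under either oracle, for every $N\ge1$,
\begin{multline*}
\E f(x_N)-f^*\\
\le\frac1{N^\alpha}\left(\frac{3D^2}{2\gamma_0}+9\gamma_0V+6\gamma_0H+\frac{\gamma_0dK^2}{2}\right).
\end{multline*}
Under (A3), the term $\gamma_0dK^2/2$ may be replaced by $29\sqrt dDK$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:sgd}.
\end{proof}

Since $\alpha\le1/2$, we have $H\le(B+\sqrt dK)^2$, so the rate is $N^{-\alpha}$.

\begin{remark}
\label{rem:batch}
The proof of the first form does not use the factor $w_k^{1/4}$ in \eqref{eq:scale}. That form therefore also holds when SGD-BGO is run with the constant $\eta_k$ and $m_k$ of RSG-BGO, with the corresponding $K$ and $V$. The total number of samples is then $m_0N^2$ under (O1) and $m_0N^3$ under (O2), compared with the orders $N^2\log N$ and $N^6$ in \cite{BP}.
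\end{remark}

\subsection{The role of the bound on the trajectory}

By Table~\ref{tab:summary}, the second forms of our theorems imply Theorems 3--6 of \cite{BP} under (A3).\footnote{Theorem 5 of \cite{BP} prints $c_2/\eta_0$ where its proof gives $c_2/\eta_0^2$. We use the latter. Proposition~\ref{prop:counter} has $\eta_0=1$ and covers both readings.} The first forms imply the same bounds without (A3) whenever $D\ge\gamma_0\sqrt dK/4$, since then $\gamma_0dK^2\le4\sqrt dDK$. Hence those bounds always hold with
\[
D=\max\{\|x_1-x^*\|,\ \gamma_0\sqrt dK/4\}.
\]
Some correction of this kind is necessary.

\begin{proposition}
\label{prop:counter}
With $D=\|x_1-x^*\|$ and without (A3), each of the bounds in \cite[Theorems 3--6]{BP} fails for some $N$, some admissible oracle, and some convex $f:\R\to\R$ satisfying (A1) and (A2).
\end{proposition}
\begin{proof}
See Section~\ref{pf:counter}.
\end{proof}

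\section{Convergence proofs}
\label{sec:proofs}

We quote only two textbook inequalities \cite[Lemma 1.2.3 and Theorem 2.1.5]{Nes}, and the last-iterate proof uses neither. Under (A1), for all $x,y$,
\begin{equation}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\|y-x\|^2 .
\label{eq:descent}
\end{equation}
If $f$ is also convex, then for all $x$,
\begin{equation}
f(x)-f^*+\tfrac1{2L}\|\nabla f(x)\|^2\le\ip{\nabla f(x)}{x-x^*}.
\label{eq:coco}
\end{equation}
Under (A1) or (A2), the gradient grows at most linearly. By induction, the iterates are square integrable, and all expectations below are finite.

\subsection{Proof for RSG-BGO with a non-convex objective}
\label{pf:nc}

\begin{proof}[Proof of Theorem \ref{thm:nc}]
Let $y_k=x_k-\gamma(g_k-b_k)$ be the result of the step with its bias removed. Since $\|x_{k+1}-y_k\|_\infty\le\gamma\cE_k$, the mean value theorem and (A2) give
\[
f(x_{k+1})\le f(y_k)+\gamma B\cE_k .
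\]
The vector $g_k-b_k$ has conditional mean $\nabla f(x_k)$ and conditional variance at most $\sigma_k^2$. By \eqref{eq:descent} and $L\gamma\le1$,
\[
\E_kf(y_k)\le f(x_k)-\frac\gamma2\|\nabla f(x_k)\|^2+\frac{L\gamma^2\sigma_k^2}{2}.
\]
Combine the two inequalities, take expectations and sum over $k$. Since $f(x_{N+1})\ge f^*$, we get
\begin{equation}
\E\|\nabla f(x_R)\|^2\le\frac{2D_f}{N\gamma}+\frac1N\sum_{k=1}^N\bigl(2B\cE_k+L\gamma\sigma_k^2\bigr).
\label{eq:nc}
\end{equation}
The choice of $\gamma$ and \eqref{eq:scale} give
\begin{equation}
\frac1{N\gamma}\le\frac LN+\frac1{\gamma_0N^\alpha},\quad
\gamma\sigma_k^2\le\frac{\gamma_0V}{N^\alpha},\quad
\cE_k\le\frac K{N^\alpha},
\label{eq:rsgpar}
\end{equation}
and (i) follows. In (ii), only $\cE_k$ changes. Its average is at most $K_\beta N^{-1/3}$, because $\sum_{k\le N}k^{-\beta/2}\le N^{1-\beta/2}/(1-\beta/2)$.
\end{proof}

\subsection{Proof for RSG-BGO with a convex objective}
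\label{pf:rsg}

\begin{proof}[Proof of Theorem \ref{thm:rsg}]
Here $\delta_k=\delta$ and $\sigma_k=\sigma$ do not depend on $k$. Put $r_k=\E\|x_k-x^*\|^2$, $\Delta_k=\E f(x_k)-f^*$ and $u_k=\|x_k-\gamma\nabla f(x_k)-x^*\|$. Expanding $u_k^2$ and using \eqref{eq:coco} with $L\gamma\le1$ gives
\begin{equation}
u_k^2\le\|x_k-x^*\|^2-2\gamma\,(f(x_k)-f^*).
\label{eq:u}
\end{equation}
Splitting $g_k$ into its conditional mean and its noise gives
\begin{equation}
r_{k+1}\le\E(u_k+\gamma\delta)^2+\gamma^2\sigma^2 .
\label{eq:r}
\end{equation}
By Cauchy--Schwarz, $(u+v)^2/(n+1)\le u^2/n+v^2$. Apply this in \eqref{eq:r} with $n=N+k-1\in[N,2N]$, and use \eqref{eq:u} and $\Delta_k\ge0$:
\[
\frac{r_{k+1}}{N+k}\le\frac{r_k}{N+k-1}-\frac{\gamma\Delta_k}{N}+\gamma^2\delta^2+\frac{\gamma^2\sigma^2}{N}.
\]
Summing over $k$ and dividing by $\gamma$, we obtain
\[
\E f(x_R)-f^*\le\frac{D^2}{N\gamma}+\gamma\sigma^2+N\gamma\delta^2 .
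\]

Under (A3), inequality \eqref{eq:u} gives $\E u_k\le D$. Expanding the square in \eqref{eq:r} then gives
\[
r_{k+1}\le r_k-2\gamma\Delta_k+2\gamma\delta D+\gamma^2(\delta^2+\sigma^2),
\]
and summing yields
\[
\E f(x_R)-f^*\le\frac{D^2}{2N\gamma}+\delta D+\frac\gamma2(\delta^2+\sigma^2).
\]
Both forms now follow from \eqref{eq:rsgpar} and $N\gamma\le\gamma_0N^\alpha$.
\end{proof}

\subsection{Proof for SGD-BGO}
\label{pf:sgd}

For $s>0$, the Moreau envelope of $f$ is
\begin{align}
f_s(x)&=\min_y\Bigl\{f(y)+\frac{\|x-y\|^2}{2s}\Bigr\}\label{eq:env1}\\
&=\min_p\Bigl\{f(x-sp)+\frac s2\|p\|^2\Bigr\}.\label{eq:env2}
\end{align}
The minima are attained because $f$ is continuous and bounded below. Under (A2), we have $f(x-sp)\ge f(x)-sB\|p\|$. Using this in \eqref{eq:env2}, and taking $y=x^*$ in \eqref{eq:env1}, we get
\begin{equation}
f(x)-\frac{sB^2}{2}\le f_s(x)\le f^*+\frac{\|x-x^*\|^2}{2s}.
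\label{eq:ends}
\end{equation}
So the envelope is close to $f^*$ when $s$ is large, and close to $f$ when $s$ is small. The following lemma lets each step of the algorithm lower $s$ by its stepsize.

\begin{lemma}
\label{lem:step}
Let $f$ be convex and $s,\gamma>0$, and let $p$ attain the minimum \eqref{eq:env2} for $f_{s+\gamma}(x)$. For every $g\in\R^d$,
\begin{multline*}
f_s(x-\gamma g)\le f_{s+\gamma}(x)+\gamma\ip{\nabla f(x)-g}{p}\\
-\frac\gamma2\|p\|^2+\frac{\gamma^2\|g\|^2}{2s}.
\end{multline*}
\end{lemma}

\begin{proof}
The test point $y=x-sp$ in \eqref{eq:env1} gives
\[
f_s(x-\gamma g)\le f(x-sp)+\frac{\|sp-\gamma g\|^2}{2s}.
\]
The slope of the convex function $t\mapsto f(x+tp)$ over $[-s-\gamma,-s]$ is at most its derivative at $0$. Hence
\begin{align*}
f(x-sp)&\le f(x-(s+\gamma)p)+\gamma\ip{\nabla f(x)}{p}\\
&=f_{s+\gamma}(x)-\frac{s+\gamma}{2}\|p\|^2+\gamma\ip{\nabla f(x)}{p}.
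\end{align*}
Substitute this in the first display and expand the square.
\end{proof}

Summing the lemma gives a bound for arbitrary parameters, of which Theorem~\ref{thm:sgd} is a special case.

\begin{proposition}
\label{prop:last}
Let $f$ be convex and assume (A2). Let $\gamma_k,\eta_k,m_k$ be any positive deterministic parameters. Put $S_k=\gamma_k+\dots+\gamma_N$ and $G_k^2=(B+\delta_k)^2+\sigma_k^2$. Then
\begin{multline}
\E f(x_N)-f^*\le\frac{D^2}{2S_1}+\frac{\gamma_NB^2}{2}\\
+\sum_{k=1}^{N-1}\left(\frac{\gamma_k^2G_k^2}{2S_{k+1}}+\frac{\gamma_k\delta_k^2}{2}\right).
\label{eq:last}
\end{multline}
Under (A3), each $\gamma_k\delta_k^2/2$ may be replaced by $\gamma_k\delta_kD/S_k$.
\end{proposition}

\begin{proof}
For $k<N$, apply Lemma~\ref{lem:step} with $x=x_k$, $g=g_k$, $\gamma=\gamma_k$ and $s=S_{k+1}$. The vector $p$ depends only on $x_k$, and $\E_k\|g_k\|^2\le G_k^2$. Therefore
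\begin{multline*}
\E_kf_{S_{k+1}}(x_{k+1})\le f_{S_k}(x_k)+\frac{\gamma_k^2G_k^2}{2S_{k+1}}\\
+\gamma_k\Bigl[\delta_k\|p\|-\tfrac12\|p\|^2\Bigr].
\end{multline*}
The bracket is at most $\delta_k^2/2$. Take expectations, sum over $k<N$, and apply \eqref{eq:ends} to $f_{S_1}(x_1)$ and to $f_{\gamma_N}(x_N)$. This proves \eqref{eq:last}.

For the second claim, compare $f^*+S_k\|p\|^2/2\le f_{S_k}(x_k)$ with the upper bound in \eqref{eq:ends}. This gives $\|p\|\le\|x_k-x^*\|/S_k$, so the bracket is also at most $\delta_k\|x_k-x^*\|/S_k$. Now use (A3) and sum as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
It remains to evaluate \eqref{eq:last}. We use only that the stepsizes are within a factor of two of a linear decay. Put $\bar\gamma=\gamma_0N^{\alpha-1}$, $\delta=\sqrt dKN^{-\alpha}$, $j=N-k$ and $t_j=2j/N$.

Phase $l$ consists of $k=N$ alone, and $\frac1{2N}\le w_N\le\frac1N$. An index $k<N$ in phase $i$ satisfies $\lceil N2^{-i-1}\rceil\le j<\lceil N2^{-i}\rceil$. As $j$ is an integer, it follows that $j/N\le w_k\le t_j$. Hence, for $0\le k<N$,
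\[
S_{k+1}\ge\frac{\bar\gamma}{N}\Bigl(\frac12+\frac{j(j-1)}2\Bigr)\ge\frac{\bar\gamma j^2}{3N}=\frac{\bar\gamma Nt_j^2}{12},
\]
where we used $j^2-3j+3>0$. Taking $k=0$ gives $D^2/(2S_1)\le3D^2/(2\gamma_0N^\alpha)$.

For the other terms, we use this bound on $S_{k+1}$, together with \eqref{eq:scale}, $w_k\le\min\{1,t_j\}$ and
\[
\frac1N\sum_{j=1}^{N-1}t_j^{-q}\le\int_0^1(2t)^{-q}\,dt=\frac{2^{-q}}{1-q},\qquad 0\le q<1 .
\]
First, $\gamma_k^2/(2S_{k+1})\le6\bar\gamma/N$ and $\gamma_N\le\bar\gamma/N$, so
\[
\frac{\gamma_NB^2}{2}+\sum_{k<N}\frac{\gamma_k^2(B+\delta_k)^2}{2S_{k+1}}\le6\bar\gamma(B+\delta)^2=\frac{6\gamma_0H}{N^\alpha}.
\]
The variance contributes
\[
\sum_{k<N}\frac{\gamma_k^2\sigma_k^2}{2S_{k+1}}\le\frac{6\gamma_0V}{N^\alpha}\cdot\frac1N\sum_{j=1}^{N-1}t_j^{-1/2}\le\frac{9\gamma_0V}{N^\alpha}.
\]
The bias contributes at most $N\bar\gamma\delta^2/2=\gamma_0dK^2/(2N^\alpha)$, which completes the first form. Under (A3), since $S_k\ge S_{k+1}$, it contributes instead
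\[
\sum_{k<N}\frac{\gamma_k\delta_kD}{S_k}\le\frac{12\,\delta D}{N}\sum_{j=1}^{N-1}t_j^{-3/4}\le29\,\delta D.\qedhere
\]
\end{proof}

\subsection{Proof that a correction is needed}
\label{pf:counter}

The example is a quantitative version of the drift observed in \cite{AS} for the Huber loss. None of the preceding proofs depends on it.

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $N$ be even, $B=N^{-\alpha}/4$, $f(x)=B\sqrt{1+x^2}$ and $x_1=x^*=0$, so that $D=0$. Set $L=\gamma_0=\eta_0=m_0=c_1=c_3=1$ and $c_2=\tilde c_2=10^{-4}$. Then (A1) and (A2) hold. The deterministic answer $g=f'(x)-1/(\eta\sqrt m)$ is admissible for both oracles.

In each row of Table~\ref{tab:par}, we have $\gamma_k/(\eta_k\sqrt{m_k})=1/N$ for $k\le N/2$. So the bias moves the iterate to the right by $1/2$ during the first half of the run, and it never moves it to the left. The true gradients move it by at most $N\cdot N^{\alpha-1}B=1/4$ in total. For every $k>N/2$, we thus have $x_k\ge1/4$ and
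\[
f(x_k)-f^*\ge B\bigl(\sqrt{17}/4-1\bigr)\ge N^{-\alpha}/132 .
\]
Both $x_N$ and $x_R$ therefore have expected error at least $N^{-\alpha}/264$.

On the other hand, $D=0$, $K\le2$, and $B\to0$ as $N\to\infty$. Each coefficient from \cite{BP} in the convex rows of Table~\ref{tab:summary} is then at most $18\cdot10^{-4}+o(1)$, which is below $1/264$ for large $N$. The additional term $LD^2/N$ in the RSG bounds is zero.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Each pair of bounds in \cite{BP}, corrected where necessary, follows from one telescoping sum. In the non-convex case, the bias can be separated from the step before the usual descent argument. For the last iterate, one test point in the Moreau envelope controls the noise and the bias together, without smoothness or a bound on the trajectory. The resulting inequality holds for arbitrary stepsizes, and it shows that the batch sizes need not grow from phase to phase.

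\end{document}
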